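# Coherent Sets of Kernel Transfer Operators: From the Dynamic Laplacian to Lyapunov Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel canonical correlation analysis and its Bayesian counterpart are used to find coherent sets of deterministic flows, although every singular value of the underlying transfer operator then equals one. We determine what these algorithms compute. For $N$ random trajectories of an area-preserving flow and a Gaussian or Matérn kernel with shrinking lengthscale $\ell$, the answer depends on $\tau\asymp\log N/(N\ell^4)$ and not on the regularization. If $\tau\to0$, the singular functions converge to the eigenfunctions of the dynamic Laplacian. If $\tau$ has a positive limit, sampling noise adds a deterministic potential, an explicit function of the finite-time Lyapunov exponent. If $\tau\to\infty$, the singular functions concentrate where this exponent is smallest, and we obtain exact asymptotics for the singular values. In three dimensions, a potential appears at $N\ell^5\asymp1$. For the Gaussian kernel in two dimensions, Bayesian model selection favors the localized regime, whereas a reweighted likelihood removes the transition.

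## 1 Introduction

Vortices and jets carry material over long distances with little mixing. Finding such *coherent sets* from a finite collection of trajectories is a basic task in the analysis of fluid flows.

Three approaches are in common use. The first computes singular functions of a transfer operator, often in a *reproducing kernel Hilbert space* (RKHS). The second minimizes the boundary length of transported sets. The third examines local stretching through the *finite-time Lyapunov exponent* (FTLE). We show that the second and the third arise as two large-sample phases of the first.

### 1.1 Transfer Operators and Coherent Sets

Klus, Husic, Mollenhauer, and Noé [1] proposed kernel canonical correlation analysis (CCA) for computing coherent sets and related it to the VAMP score [2]. Boshoff, Klus, and Peitz [3] obtained the uncentered estimator as the posterior mean of a Bayesian round-trip operator, called GP-TCCA, and derived a model-selection objective from a Bayes factor. Both works apply the method successfully to the deterministic Bickley jet.

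The available statistical theory does not explain this success. Consistency of kernel CCA is proved for a compact normalized cross-covariance operator [4]. For an invertible deterministic flow, the transfer operator is unitary, so it has no dominant singular functions to estimate.

Froyland [5] removes this degeneracy by adding diffusion. Letting the diffusion vanish gives the *dynamic Laplacian*, whose eigenfunctions relax an isoperimetric problem for transported sets [6, 7, 8]. Banisch and Koltai [9] approximate this operator with row-normalized diffusion maps, taking the large-sample limit first. Kernel CCA involves neither added diffusion nor row normalization. FTLE diagnostics [10] belong to a separate, geometric line of work.

### 1.2 Sampling Noise and Random Potentials

Our analysis treats fluctuations of the sample density as a random potential, and several ideas come from the theory of such potentials. Rapid random oscillations can homogenize to a deterministic potential [11]. The exponential substitution in Appendix D follows Hairer and Labbé [12]. With variable coefficients, two-dimensional counterterms involve the inverse square root of a determinant [13]. Chouk and van Zuijlen [14] showed that Ladyzhenskaya's constant governs the extreme eigenvalues of the white-noise Anderson Hamiltonian. A related transition at the spectral edge occurs for band random graphs [15]. None of these works concerns transfer operator estimation, and our proofs do not invoke their theorems.

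### 1.3 Contributions of this work

We prove what is, to our knowledge, the first convergence theorem for kernel CCA and GP-TCCA to a coherent-set operator of a deterministic flow. In two dimensions we find the exact condition for convergence to the dynamic Laplacian and identify the behavior at and beyond the threshold. The critical lengthscale is of order $(\log N/N)^{1/4}$, far above the sample spacing. We also find the critical limit in three dimensions, show that the objective of [3] selects lengthscales beyond the threshold, and give a remedy.

Section 2 fixes the setting, Section 3 states the results, and Section 4 evaluates them on examples. The proofs are in Appendices A–G.

## 2 Problem Formulation

### 2.1 Sampling and the Flow Map

Let $F$ be a smooth volume-preserving diffeomorphism of $\mathbb T=\mathbb R^d/\mathbb Z^d$. We take $d=2$ except in Section 3.3. The sampling region $\Omega$ is either $\mathbb T$ or a connected open subset with Lipschitz boundary, such as a periodic channel.

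The states $x_1,\dots,x_N$ are independent and uniform on $\Omega$, and $y_i=F(x_i)$. Set
$$n=N/|\Omega|,\qquad P_N=\frac1n\sum_{i=1}^N\delta_{x_i},\qquad \zeta=P_N-1_\Omega\,dx .$$
We write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ and $\|\cdot\|_S$ for that of $L^2(S)$.

Define
$$B=(DF^\top DF)^{-1},\qquad A=\tfrac12(I+B),\qquad \mathfrak a(w)=\int_{\mathbb T}A\nabla w\cdot\nabla w .$$
The dynamic Laplacian is $\Delta^D=\operatorname{div}(A\nabla)$ on $\Omega$, with Dirichlet conditions if $\Omega\ne\mathbb T$. Its eigenfunctions are extended by zero. Taking the lag as the time unit, the FTLE is $\Lambda(x)=\log\|DF(x)\|$. For $d=2$, the eigenvalues of $B$ are $e^{\pm2\Lambda}$, so
$$W:=(\det A)^{-1/2}=\operatorname{sech}\Lambda .$$

### 2.2 Round-trip Operators in Reproducing Kernel Hilbert Spaces

Both endpoints use the periodized kernel and RKHS norm
$$\kappa_\ell(x,x')=\ell^d\sum_{\xi\in2\pi\mathbb Z^d}\frac{e^{i\xi\cdot(x-x')}}{q(\ell\xi)},\qquad \|f\|_{\mathbb H}^2=\ell^{-d}\sum_\xi q(\ell\xi)|\hat f(\xi)|^2 .$$
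The function $q$ is even and continuous, and for constants $c,C>0$,
$$q(\xi)\ge1+|\xi|^2+c|\xi|^4\ \text{ for all }\xi,\qquad q(\xi)\le1+|\xi|^2+C|\xi|^4\ \text{ for }|\xi|\le1. \tag{2.1}$$
This includes the Gaussian kernel, $q=e^{|\xi|^2}$. It also includes the Matérn kernels $q=(1+|\xi|^2/s)^s$ with $s=\nu+d/2\ge2$, and hence the Matérn-$5/2$ kernel of [3].

The lengthscale and the residual variance satisfy
$$\ell=N^{-\alpha+o(1)},\quad 0<\alpha<\tfrac12,\qquad \sigma^2\ge N^{-C}. \tag{2.2}$$
The signal variance is absorbed into $\sigma^2$, and the Tikhonov parameter is $\sigma^2/N$.

The nonzero eigenvalues $\rho_1^2\ge\rho_2^2\ge\cdots$ of the posterior-mean round trip are those of
$$\mathbf K_{XX}(\mathbf K_{XX}+\sigma^2\mathbf I)^{-1}\,\mathbf K_{YY}(\mathbf K_{YY}+\sigma^2\mathbf I)^{-1},$$
where $\mathbf K_{XX}$ and $\mathbf K_{YY}$ are the Gram matrices. Equivalently, the $\rho_j$ are the positive eigenvalues of $\mathfrak c$ relative to $\mathfrak b$, where, for a *pair* $(f,g)\in\mathbb H\times\mathbb H$,
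$$\mathfrak c=P_N\big(f\cdot g\circ F\big),\qquad \mathfrak b=\tfrac12P_N\big(f^2+(g\circ F)^2\big)+\frac{\sigma^2}{2n}\big(\|f\|_{\mathbb H}^2+\|g\|_{\mathbb H}^2\big).$$
The singular pairs $(f_j,g_j)$ are the corresponding eigenvectors, taken orthonormal for $\mathfrak c$.

## 3 Large-sample Behavior of the Round Trip

### 3.1 Singular Values as Energies

The leading singular values cluster, so we rescale them:
$$\eta=\frac{\sigma^2}{n\ell^d},\qquad E_j=\frac1{\ell^2}\Big(\frac{\rho_j^{-1}-1}{\eta}-1\Big),\qquad \mathcal E=\frac1{\ell^2}\Big(\frac{\mathfrak b-\mathfrak c}{\eta}-\mathfrak c\Big).$$
By the min–max principle,
$$E_j=\min_L\max_{L\setminus\{0\}}\ \mathcal E/\mathfrak c, \tag{3.1}$$
where $L$ ranges over the $j$-dimensional spaces of pairs on which $\mathfrak c$ is positive definite.

Write $u=(f+g\circ F)/2$, $v=(f-g\circ F)/2$, and $D(f)=\ell^{-2}\sum_\xi(q(\ell\xi)-1)|\hat f(\xi)|^2$. Since $\mathfrak c=P_N(u^2-v^2)$ and $F$ preserves volume,
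$$\begin{aligned}\mathcal E&=\mathcal E_0-\ell^{-2}\zeta(u^2)+\ell^{-2}(1+2/\eta)P_N(v^2),\\ \mathcal E_0&=\tfrac12\big(D(f)+D(g)\big)+\ell^{-2}\big(\|v\|^2+\|u\|_{\Omega^c}^2\big).\end{aligned}\tag{3.2}$$

This exact identity displays the mechanism. The prior supplies a diffusion energy at each endpoint, ties $f$ to $g\circ F$, and confines both to $\Omega$. The samples supply the random potential $-\ell^{-2}\zeta$.

### 3.2 The Phase Transition

Let $c_L$ be the best constant in Ladyzhenskaya's inequality $\|\varphi\|_{L^4}^4\le c_L\|\varphi\|_{L^2}^2\|\nabla\varphi\|_{L^2}^2$ on $\mathbb R^2$. Set
$$\tau=\frac{\log n}{n\ell^4},\qquad W_*=\sup_\Omega W,\qquad \Gamma(\alpha)=\frac{1-2\alpha}{4\pi}+\frac{(4\alpha-1)\,c_L}{2}.$$
All limits in this section are in probability as $N\to\infty$, with $j$ fixed.

**Theorem 3.1.** *Let $d=2$ and $\tau\to\tau_0\in[0,\infty]$. Then $\|f_j\|_\Omega\to1$, $\|f_j\|_{\Omega^c}\to0$, and $\|f_j-g_j\circ F\|\to0$. Moreover:*

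*(i) If $\tau_0<\infty$, then $E_j$ converges to the $j$th smallest eigenvalue $\mu_j$ of*
$$-\Delta^D-\frac{\tau_0}{8\pi}\operatorname{sech}\Lambda , \tag{3.3}$$
*and the $L^2$ distance from $f_j$ to the eigenspace of $\mu_j$ tends to zero.*

*(ii) If $\tau_0=\infty$, then*
$$\frac{E_j}{\tau}\to-\Gamma(\alpha)W_*,\qquad \int_\Omega(W_*-W)f_j^2\to0 .$$
*If also $\alpha>1/4$, then for every $\varepsilon>0$ there are random sets $\Sigma_N$ of area at most $N^\varepsilon/\tau$ with $\|f_j\|_{\Sigma_N^c}\to0$.*

In case (ii), every leading singular function concentrates at the minimizers of the FTLE.

**Corollary 3.2.** *Suppose $\Lambda$ is not constant on $\Omega$. Then every $f_j$ approaches the corresponding eigenspace of the dynamic Laplacian if and only if $N\ell^4/\log N\to\infty$.*

*Remark 3.3.* Neither the threshold nor the limits depend on $\sigma$ or on the choice of $q$. Stronger regularization therefore cannot prevent localization. At the threshold, a disc of radius $\ell$ still contains of the order of $\sqrt{N\log N}$ samples.

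### 3.3 Three-dimensional Flows

In three dimensions, the potential appears at a different scale and depends on the kernel.

**Theorem 3.4.** *Let $d=3$, let $\sigma$ be fixed, and let $1/(n\ell^5)\to\tau_0<\infty$. Then the conclusions of Theorem 3.1(i) hold with (3.3) replaced by $-\Delta^D-\tau_0W_3$, where*
$$W_3(x)=\frac1{(2\pi)^3}\int_{\mathbb R^3}\frac{2\,d\xi}{q(\xi)+q(DF(x)^{-\top}\xi)-2}.$$

### 3.4 Model Selection

The sparse model of [3], without inducing noise, restricts $f$ and $g$ to the span of the kernel functions at $M$ pseudo-inputs. Let $\mathbf R_{XX}$ be the Nyström approximation of $\mathbf K_{XX}$. Hyperparameters are selected by minimizing
$$\mathcal L=-(N+M+1)\sum_j\rho_j^2+M\log\det(\mathbf I+\sigma^{-2}\mathbf R_{XX})+\frac M{\sigma^2}\operatorname{Tr}(\mathbf K_{XX}-\mathbf R_{XX}).$$

**Theorem 3.5.** *Let $d=2$, let the kernel be Gaussian, and let $\sigma$ be fixed. Let the pseudo-inputs form a regular square grid with $\ell^{-2}\log^2N\le M\le N^{1-c}$ for some $c>0$. Then Theorem 3.1 holds for the sparse model, and*
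$$\frac{\log(-\mathcal L)}{\log N}\to1+2\alpha .$$

Among finitely many exponents $\alpha$, which may share one dictionary, the objective thus selects the largest. It prefers a localizing lengthscale with $\alpha>1/4$ to every candidate that recovers the dynamic Laplacian. The VAMP-2 term grows with the number of predictable features, and for a deterministic flow a finer kernel supplies more of them.

### 3.5 A Reweighted Likelihood

Giving the $i$th pair the residual variance $\sigma^2/(np_i)$ replaces $P_N$ by $\sum_ip_i\delta_{x_i}$. Pairs with $p_i=0$ are dropped.

**Theorem 3.6.** *Let $\Omega=\mathbb T$, $d=2$, and let the kernel be Gaussian. Let the $x_i$ be independent with any common density bounded away from zero. With probability tending to one, there are weights $p_i\ge0$ such that*
$$\sum_ip_ie^{i\xi\cdot x_i}=1_{\{\xi=0\}}\qquad\text{for all }\xi\in2\pi\mathbb Z^2\text{ with }|\xi|\le\sqrt N/\log N .$$
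*For any such weights and every $\alpha\in(0,1/2)$, the conclusions of Theorem 3.1(i) hold with the limit $-\Delta^D$.*

The weights solve a linear feasibility problem that involves only the initial states. Their construction is the standard one for positive quadrature [16].

## 4 Analytical Examples

### 4.1 Steady Jet

Let $F(z_1,z_2)=(z_1+U(z_2),z_2)$ on the channel $|z_2|<1/4$. Then $W=(1+U'^2/4)^{-1/2}$, and the leading limit function solves
$$-\varphi''-\frac{\tau_0}{8\pi\sqrt{1+U'^2/4}}\,\varphi=\mu_1\varphi,\qquad \varphi(\pm\tfrac14)=0 .$$
For $\tau_0=0$, it is a multiple of $\cos2\pi z_2$, whatever the profile. For the unperturbed Bickley profile $U\propto\operatorname{sech}^2(z_2/L_0)$, the shear in the channel vanishes only on the jet axis. When $\tau\to\infty$, all leading singular functions collapse onto this axis.

### 4.2 Circular Vortex

Let $\Omega$ be a disc, and let $F$ rotate the circle of radius $r$ through the angle $\Theta(r)$, with $\Theta'\ne0$ for $r>0$ up to the boundary. Then $W=(1+r^2\Theta'^2/4)^{-1/2}$. When $\tau\to\infty$, the leading singular functions concentrate at the center, regardless of the size of the vortex.

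## 5 Conclusion

On deterministic flows, the Gaussian process prior provides the diffusion that distinguishes coherent sets. It yields the dynamic Laplacian as long as it dominates the sampling noise. Beyond that point, the FTLE determines where the singular functions lie.

The results are asymptotic and concern volume-preserving flows, uncentered second moments, and equal hyperparameters at both endpoints. They do not cover dictionaries of fixed size with optimized pseudo-inputs. The localized phase in three dimensions also remains open.

## Appendix A: Probabilistic Tools

Constants $c,C>0$ do not depend on $N$ and may change between lines. "With high probability" means with probability tending to one. The terms $o(\cdot)$ are deterministic and uniform over the functions considered, and $O(N^{-\infty})$ means smaller than every power of $1/N$.

Independence gives
$$\operatorname{Var}\zeta(\varphi)=\frac1n\Big(\|\varphi\|_\Omega^2-\frac1{|\Omega|}\Big(\int_\Omega\varphi\Big)^2\Big)\le\frac{\|\varphi\|^2}{n}. \tag{A.1}$$

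*Talagrand's inequality* [17, Section 3.3]. Let $Z$ be a sum of i.i.d. centered random vectors of norm at most $U$ in a separable Banach space. Let $s^2=\sup\mathbb E\,\psi(Z)^2$, taken over functionals $\psi$ of norm at most one. For $r>0$, with probability at least $1-2e^{-r}$,
$$\big|\|Z\|-\mathbb E\|Z\|\big|\le\sqrt{2r(s^2+2U\,\mathbb E\|Z\|)}+Ur. \tag{A.2}$$

*Kolmogorov's lower bound* [18, Lemma 8.1]. For real sums of this kind, if $z\to\infty$ and $zU/s\to0$, then
$$\mathbb P(Z>zs)\ge e^{-(1+o(1))z^2/2}. \tag{A.3}$$

*Negative association.* If the functions $\varphi_k\ge0$ have disjoint supports, then
$$\mathbb P\big(\zeta(\varphi_k)\le a\text{ for all }k\big)\le\prod_k\mathbb P\big(\zeta(\varphi_k)\le a\big). \tag{A.4}$$
Indeed, $(\varphi_k(x_i))_k$ has at most one nonzero entry. Two increasing functions of disjoint sets of entries, normalized to vanish at zero, are nonnegative and have product zero. The vector is therefore negatively associated. This property passes to independent sums and implies (A.4) [19].

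## Appendix B: Deterministic Energy Estimates

Here $d\in\{2,3\}$. Let $1\le\lambda\le N^{-c}/\ell$, and let $\omega\to\infty$ with $\omega\le(\log N)^{1/10}$. Define
$$\|\varphi\|_\lambda^2=\lambda^2\|\varphi\|^2+\|\nabla\varphi\|^2,\qquad \|\varphi\|_*^2=\|\varphi\|_\lambda^2+\ell^2\|\nabla^2\varphi\|^2,\qquad \mathcal N=\mathcal E_0+\lambda^2\|u\|^2 .$$

Fix an even Schwartz probability density whose Fourier transform is supported in the unit ball. Let $\bar\varphi$ be the convolution of $\varphi$ with this density at scale $\omega\ell$. Then
$$\|\varphi-\bar\varphi\|\le C\omega\ell\|\nabla\varphi\|,\qquad \|\nabla\bar\varphi\|\le\frac{\|\varphi\|}{\omega\ell},\qquad \|B^{1/2}\nabla\bar\varphi\|\le(1+o(1))\|B^{1/2}\nabla\varphi\|. \tag{B.1}$$
The last bound follows from Jensen's inequality and the continuity of $B$. It also holds with $I$ in place of $B$.

Suppose $f$ has frequencies $|\xi|\le L$, where $L\ge N^c$. Let $f^\sharp$ be the truncation of $f\circ F^{-1}$ to frequencies at most $C_FL$, with $C_F=2\sup\|DF^{-1}\|$. For $|\xi'|>C_FL$, the phase $\xi\cdot F^{-1}(y)-\xi'\cdot y$ has gradient of length at least $|\xi'|/2$. Repeated integration by parts gives
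$$\|f^\sharp\circ F-f\|_\infty=O(N^{-\infty})\|f\|. \tag{B.2}$$

**Lemma B.1.** *(a) Every pair satisfies $\|u\|_*^2+\|v\|_*^2\le C\mathcal N$ and $\mathfrak a(\bar u)\le\mathcal E_0+o(1)\mathcal N$.*

*(b) Let $\varphi\in H^1$ be supported in a fixed compact subset of $\Omega$. The pair $(\bar\varphi,\bar\varphi^\sharp)$, formed with $L=1/(\omega\ell)$, satisfies*
$$\|v\|_\infty=O(N^{-\infty})\|\varphi\|,\qquad \mathcal E_0\le(1+o(1))\mathfrak a(\varphi)+O(N^{-\infty})\|\varphi\|^2 .$$

*Proof.* (a) By (2.1), $D(f)\ge\|\nabla f\|^2+c\ell^2\|\nabla^2f\|^2$. The chain rule and $\lambda\le1/\ell$ give the first claim. Since $\|\nabla g\|=\|B^{1/2}\nabla(g\circ F)\|$, (B.1) yields
$$\mathcal E_0\ge\frac{1-o(1)}2\Big(\|\nabla\bar u+\nabla\bar v\|^2+\|B^{1/2}(\nabla\bar u-\nabla\bar v)\|^2\Big).$$
The second claim follows because $\|\nabla\bar v\|\le\omega^{-1}\mathcal N^{1/2}$.

(b) The bound on $v$ is (B.2). Both functions have frequencies $o(1/\ell)$, on which $D\le(1+o(1))\|\nabla\cdot\|^2$. Truncation does not increase the gradient norm, so (B.1) bounds the first term of $\mathcal E_0$. Finally, $\|\bar\varphi\|_{\Omega^c}=O(N^{-\infty})\|\varphi\|$ by the decay of the mollifier. ∎

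## Appendix C: The Random Potential in Two Dimensions

In Appendices C–E, take $\lambda=\sqrt{1+\tau}$, and require $\omega\le\sqrt\lambda$ if $\tau\to\infty$. By (2.2),
$$n\ell^2\ge N^c,\qquad\lambda\ell\le N^{-c},\qquad(n\ell^4)^{-1}\le\lambda^2/\log n .$$
Set $K=\omega^2\lambda$, $\delta=(\log N)^{-1/2}$, and $\gamma=(1-2\alpha)/(4\pi)$. Partition $\mathbb T$ into squares $S$ of side $h\asymp1/(\omega\lambda)$, and write $\|Z\|_{p,S}^p=|S|^{-1}\int_S|Z|^p$.

A *symbol* $a(x,\xi)$ defines a kernel and a random field,
$$k_a(x,y)=\sum_\xi a(x,\xi)e^{i\xi\cdot(x-y)},\qquad Z_a(x)=\ell^{-2}\zeta(k_a(x,\cdot)).$$
Let $V$ have the symbol $a_0=(1+\ell^2|\xi|^2)^{-1}$, and let $\beta=\ell V$. Then
$$\ell^{-2}\zeta=V-\ell\Delta\beta. \tag{C.1}$$

Split $V=V_\le+V_>$ at the frequency $K$, and let $\chi$ have the symbol $1_{\{|\xi|>K\}}a_0/(\xi\cdot A(x)\xi)$. Then $\chi\in C^1\cap H^2$ and
$$-\operatorname{div}(A\nabla\chi)=V_>+R. \tag{C.2}$$
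The symbols of $R$ and $A^{1/2}\nabla\chi$, and all their $x$-derivatives, are $O(1_{\{|\xi|>K\}}a_0/|\xi|)$. Put $G=A\nabla\chi\cdot\nabla\chi-R$.

**Lemma C.1.** *With high probability, uniformly in $S$ and $x\in S$,*
$$\|\beta\|_{4,S}\le C\delta\lambda,\qquad\|\nabla\chi\|_{4,S}+\|R\|_{4,S}\le C\lambda,\qquad\|\chi\|_\infty=o(1),$$
$$\frac1{|S|}\int_SG\le\gamma\tau W(x)+o(\lambda^2). \tag{C.3}$$
*Equality holds in (C.3) for the squares that meet any fixed compact subset of $\Omega$.*

*Proof. Norm bounds.* Suppose $a$ and its $x$-derivatives are $O(m(\xi))$. Expand $a$ in a Fourier series in $x$, and apply the Hausdorff–Young and Hölder inequalities to each term. The $L^4$ norm of $k_a$ in either variable is then at most $C\|m\|_{4/3}$. Its operator norm from $L^2$ to $L^4$ is at most $C\|m\|_4$. The sequence norms have the following upper bounds, up to constants.

| Field | $\Vert m\Vert_2$ | $\Vert m\Vert_4$ | $\Vert m\Vert_{4/3}$ |
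|---|---|---|---|
| $\beta$ | $1$ | $\ell^{1/2}$ | $\ell^{-1/2}$ |
| $R$, $A^{1/2}\nabla\chi$ | $(\log N)^{1/2}$ | $K^{-1/2}$ | $\ell^{-1/2}$ |

For the norm $\|\cdot\|_{4,S}$, the parameters in (A.2) therefore satisfy
$$U\le C(n\ell^2)^{-1}(h\ell)^{-1/2}\le\lambda N^{-c},\qquad s\le C(n\ell^4h)^{-1/2}\|m\|_4 .$$
Thus $s\sqrt{\log N}\le\lambda N^{-c}$ in the first row, and $s\sqrt{\log N}\le C\lambda/\sqrt\omega$ in the second. The fourth moment of an independent sum gives
$$\mathbb E\|Z_a\|_{4,S}^4\le C(n\ell^4)^{-2}\|m\|_2^4+Cn^{-3}\ell^{-10}\le C(\delta\lambda\|m\|_2)^4+\lambda^4N^{-c}.$$
The first two claims follow from (A.2) with $r=2\log N$ and a union bound over at most $N$ squares.

For the real variable $\chi(x)$, we have $s\sqrt{\log N}\le C\lambda/K=C\omega^{-2}$ and $U\le C\log N/(n\ell^2)$. The Lipschitz constant of $\chi$ is deterministically bounded by a power of $N$. Applying (A.2) on a net of polynomial size gives $\|\chi\|_\infty=o(1)$.

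*Averages.* The same values of $s$ and $U$ serve for the weaker norm $\|\cdot\|_{2,S}$ and for averages over $S$. Hence the average of $R$ is $o(\lambda)$. Also, $\|A^{1/2}\nabla\chi\|_{2,S}$ lies within $o(\lambda)$ of its mean, and integrating (A.2) shows that its variance is $o(\lambda^2)$. Its square therefore equals its expectation up to $o(\lambda^2)$.

Let $k$ be the kernel of $A^{1/2}\nabla\chi$. Parseval's identity gives
$$\|k(x,\cdot)\|^2=\sum_{|\xi|>K}\frac{a_0(\xi)^2}{\xi\cdot A(x)\xi}+O(1)=\frac{W(x)}{2\pi}\log\frac1{K\ell}+O(1).$$
After division by $n\ell^4$, this equals $\gamma\tau W(x)+o(\lambda^2)$. Indeed, both quantities tend to zero if $\alpha<1/4$, and otherwise $1/(K\ell)=N^{1/2-\alpha+o(1)}$. Now (A.1) proves (C.3).

For equality, multiply $k$ by $e^{2\pi i e\cdot(x-y)}-1$, where $e$ is a coordinate vector. This replaces the symbol by a first difference. The difference is $O(|\xi|^{-2})$, except at $O(K)$ frequencies where it is $O(1/K)$. Hence $\|k(x,\cdot)\|_{\Omega^c}=O(1)$ when $x$ stays away from $\Omega^c$. Since $k(x,\cdot)$ has integral zero, also $\int_\Omega k(x,\cdot)=O(1)$. The inequality in (A.1) thus loses only $O(1/(n\ell^4))=o(\lambda^2)$. ∎

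If $\tau\to\infty$, we also use a coarser smooth partition $\sum_k\vartheta_k^2=1$. Each $\vartheta_k$ is supported in a square $S_k$ of side $\asymp\omega/\lambda$, these squares have bounded overlap, and $|\nabla\vartheta_k|\le C\lambda/\omega$. Set
$$b=\sqrt{8\alpha-2},\qquad b_k=\|V_\le\|_{S_k}/\lambda .$$
There are $N^{b^2/2+o(1)}$ such squares.

**Lemma C.2.** *If $\tau$ is bounded, then $\|V_\le\|=o(1)$ with high probability. If $\tau\to\infty$, then for each fixed $a>0$,*
$$\mathbb P(b_k>a)\le N^{-a^2/2+o(1)}, \tag{C.4}$$
*and $\max_kb_k\le b+o(1)$ with high probability. In both cases, with high probability,*
$$\int|V_\le|\varphi^2\le C\lambda\|\varphi\|\|\varphi\|_\lambda\qquad\text{for all }\varphi\in H^1. \tag{C.5}$$

*Proof.* By (A.1), $\mathbb EV_\le(x)^2\le CK^2/(n\ell^4)\le C\omega^4\lambda^4/\log N$. This proves the first claim.

If $\tau\to\infty$, it gives $\mathbb Eb_k^2\le C\omega^6/\log N\to0$. In $L^2(S_k)$, we have $s^2\le\lambda^2/\log n$ and $U\le CK/(n\ell^2)\le\lambda N^{-c}$. Hence (A.2) gives (C.4), and a union bound controls the maximum.

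For (C.5), use the Cauchy–Schwarz and Ladyzhenskaya inequalities, on $\mathbb T$ in the first case and for each $\vartheta_k\varphi$ in the second. ∎

## Appendix D: Reduction to a Schrödinger Form

Define
$$\mathfrak e(w)=\mathfrak a(w)-\int(\gamma\tau W+V_\le)w^2 .$$
We work on the events of Lemmas C.1 and C.2, where $|\mathfrak e(w)|\le C\|w\|_\lambda^2$.

**Proposition D.1.** *Fix $C_0>0$.*

*(a) There is a linear map from pairs to functions $w\in H^1(\mathbb T)$ such that $\mathfrak c=1$ and $\mathcal E\le C_0\lambda^2$ imply*
$$\|w\|=1+o(1),\qquad\|w\|_\lambda\le C\lambda,\qquad\mathcal E\ge\mathfrak e(w)-o(\lambda^2),$$
$$\|w\|_{\Omega^c}+\|f-w\|+\|g\circ F-w\|=o(1).$$

*(b) There is a linear map from functions $w\in H^1$ supported in a fixed compact subset of $\Omega$ to pairs, such that $\|w\|=1$ and $\|w\|_\lambda\le C_0\lambda$ imply $\mathfrak c=1+o(1)$ and $\mathcal E\le\mathfrak e(w)+o(\lambda^2)$.*

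*Proof. Replacing the point masses.* Hölder's and Sobolev's inequalities on each square give
$$\|Z\varphi\|\le C\max_S\|Z\|_{4,S}\,(\|\varphi\|+h\|\nabla\varphi\|).$$
Hence
$$\|\beta\varphi\|\le C\delta\|\varphi\|_\lambda,\qquad\|\varphi\nabla\chi\|+\|R\varphi\|\le C(\lambda\|\varphi\|+\omega^{-1}\|\nabla\varphi\|). \tag{D.1}$$

For $\varphi\in H^2$, (C.1) gives $\ell^{-2}\zeta(\varphi^2)-\int V\varphi^2=-2\ell\int\beta(\varphi\Delta\varphi+|\nabla\varphi|^2)$. Apply (D.1) to $\varphi$ and $\nabla\varphi$ to obtain the first bound below. The second follows from $V=\beta/\ell$, (D.1), and (B.1):
$$\Big|\ell^{-2}\zeta(\varphi^2)-\int V\varphi^2\Big|\le C\delta\|\varphi\|_*^2,\qquad\Big|\int V(\varphi^2-\bar\varphi^2)\Big|\le C\delta\omega\|\varphi\|_\lambda^2. \tag{D.2}$$
In particular,
$$|\zeta(\varphi^2)|\le C\delta\big(\ell^2\|\varphi\|_*^2+\ell\|\varphi\|\|\varphi\|_*\big)=o(\lambda^{-2})\|\varphi\|_*^2. \tag{D.3}$$

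*Removing the high frequencies.* Let $\varphi=e^\chi w$. By (D.1), $\|\varphi\|_\lambda\asymp\|w\|_\lambda$. Testing (C.2) against $\varphi^2$ gives
$$\int V_>\varphi^2=2\int\varphi\,A\nabla\chi\cdot\nabla\varphi-\int R\varphi^2. \tag{D.4}$$
Completing the square,
$$\mathfrak a(\varphi)-\int V_>\varphi^2=\int e^{2\chi}A\nabla w\cdot\nabla w-\int G\varphi^2 .$$
Let $G_S$ be the average of $G$ on $S$. The Sobolev–Poincaré inequality gives
$$\Big|\int_S(G-G_S)\varphi^2\Big|\le C\|G\|_S\|\nabla(\varphi^2)\|_{L^1(S)}\le Ch\lambda^2\|\varphi\|_S\|\nabla\varphi\|_S .$$
These errors sum to $O(\omega^{-1})\|\varphi\|_\lambda^2$. Using (C.3), (C.5), and $\|\chi\|_\infty=o(1)$, we obtain
$$\mathfrak a(\varphi)-\int V\varphi^2\ge\mathfrak e(w)-o(1)\|w\|_\lambda^2. \tag{D.5}$$
Equality holds up to an error of the same order when $w$ is supported in a fixed compact subset of $\Omega$.

*Part (a).* By (D.4), (D.1), and (C.5),
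$$\Big|\int Vu^2\Big|\le C\lambda\|u\|\|u\|_\lambda+o(1)\|u\|_\lambda^2 .$$
Drop the nonnegative last term in (3.2). Lemma B.1(a) and (D.2) then give $\mathcal E\ge\frac12\mathcal N-C\lambda^2\|u\|^2$. By (D.3),
$$\mathfrak c=\|u\|_\Omega^2-\|v\|_\Omega^2+\zeta(u^2)-\zeta(v^2)=\|u\|^2+o(\lambda^{-2})\mathcal N .$$
Under the hypotheses, these two relations force $\mathcal N\le C\lambda^2$ and $\|u\|=1+o(1)$.

Set $w=e^{-\chi}\bar u$. The norm statements follow from $\|v\|+\|u\|_{\Omega^c}+\|u-\bar u\|\le C\omega\ell\lambda$. Lemma B.1(a) and (D.2) give $\mathcal E\ge\mathfrak a(\bar u)-\int V\bar u^2-o(\lambda^2)$, and (D.5) finishes this part.

*Part (b).* Apply Lemma B.1(b) to $\varphi=e^\chi w$. Since $1/\eta$ is polynomially bounded, all terms involving $v$ are $O(N^{-\infty})$. Also $\|\bar\varphi\|_*\le C\|\varphi\|_\lambda$. Thus (D.3) gives $\mathfrak c=1+o(1)$, and (D.2) gives $\mathcal E\le\mathfrak a(\varphi)-\int V\varphi^2+o(\lambda^2)$. Now use equality in (D.5). ∎

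## Appendix E: Proof of the Phase Transition

In both regimes we first prove an upper bound for $E_j$. Proposition D.1(a) then applies to the singular pairs and gives the opening claims of Theorem 3.1.

### E.1 The Deterministic Limit

Let $\tau_0<\infty$, and fix any sequence of samples from the events above. If $\tau_0>0$, then $\alpha=1/4$. Hence $\gamma\tau\to\tau_0/(8\pi)$ in all cases. By Lemma C.2, $\mathfrak e$ differs from the form $\mathfrak e_0$ of (3.3) by $o(1)\|w\|_{H^1}^2$.

Apply Proposition D.1(b) and (3.1) to $j$-dimensional subspaces of $C_c^\infty(\Omega)$. By density, $\limsup E_j\le\mu_j$.

Let $w_1,\dots,w_j$ be the images of the first $j$ singular pairs under Proposition D.1(a). Every subsequence has a further subsequence along which they converge weakly in $H^1$ and strongly in $L^2$. By linearity of the map, the limits are orthonormal. They vanish outside $\Omega$ and hence belong to $H_0^1(\Omega)$.

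By weak lower semicontinuity, $\mathfrak e_0\le\liminf E_j$ on the unit sphere of their span. The min–max principle gives $E_j\to\mu_j$. The $k$th limit has energy at most $\mu_k$ and is orthogonal to the preceding ones. By induction, it is an eigenfunction for $\mu_k$. This proves (i). ∎

### E.2 Localization

Let $\tau\to\infty$, so that $\lambda^2\sim\tau$ and $\Gamma=\gamma+c_Lb^2/4$.

*Upper bound.* Fix $\varepsilon>0$ and $x_*\in\Omega$ with $W(x_*)>W_*-\varepsilon$. A linear change of variables shows that the best constant in Ladyzhenskaya's inequality for the energy $\int A(x_*)\nabla\varphi\cdot\nabla\varphi$ is $c_LW(x_*)$. Optimizing over dilations, we find $\varphi\in C_c^\infty(\mathbb R^2)$ of unit $L^2$ norm with
$$\int A(x_*)\nabla\varphi\cdot\nabla\varphi-b\|\varphi\|_{L^4}^2\le-\tfrac14c_Lb^2W(x_*)+\varepsilon. \tag{E.1}$$

A small fixed disc around $x_*$ contains $\asymp\lambda^2$ disjointly supported functions $w_z=\lambda\varphi(\lambda(\cdot-z))$. Put $Y_z=\ell^{-2}\zeta(w_z^2)$. Its summands are $O(\lambda^2/(n\ell^2))$, and by (A.1) its variance is $(1+o(1))\lambda^4\|\varphi\|_{L^4}^4/\log n$. For $0<a<b$, (A.3) gives
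$$\mathbb P\big(Y_z>a\lambda^2\|\varphi\|_{L^4}^2\big)\ge N^{-a^2/2+o(1)}.$$
Divide the $N^{b^2/2+o(1)}$ centers into $j$ groups of comparable size. By (A.4), with high probability each group contains a center for which this event occurs. If $b=0$, take any $j$ centers instead; Chebyshev's inequality gives $Y_z=o(\lambda^2)$ with high probability.

We next replace $Y_z$ by $\int V_\le w_z^2$. Their difference is $\ell^{-2}\zeta(\psi_z)$, where
$$|\hat\psi_z(\xi)|=\big(1-1_{\{|\xi|\le K\}}a_0(\xi)\big)\,|\widehat{\varphi^2}(\xi/\lambda)| .$$
Since $K/\lambda\to\infty$ and $K\ell\to0$, we have $\|\psi_z\|=o(\lambda)$ and $\|\psi_z\|_\infty\le C\lambda^2$. By (A.2), the difference is $o(\lambda^2)$ for all $z$ simultaneously, with high probability.

The form $\mathfrak e$ is diagonal on the $j$ selected functions. Apply (E.1), Proposition D.1(b), and (3.1). Letting $a\uparrow b$, shrinking the disc, and then letting $\varepsilon\downarrow0$ gives, with high probability,
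$$E_j/\tau\le-\Gamma W_*+o(1). \tag{E.2}$$

*Lower bound.* Let $w$ be the image of $(f_j,g_j)$ under Proposition D.1(a), and put $w_k=\vartheta_kw$. Since $\sum_k\vartheta_k\nabla\vartheta_k=0$,
$$\mathfrak a(w)=\sum_k\mathfrak a(w_k)-O(\lambda^2/\omega^2).$$
Let $W_k$ be the value of $W$ at the center of $S_k$. The squares shrink, so freezing $A$ gives
$$\int V_\le w_k^2\le b_k\lambda\|w_k\|_{L^4}^2\le(1+o(1))\,b_k\lambda\sqrt{c_LW_k}\,\|w_k\|\,\mathfrak a(w_k)^{1/2}.$$
Consequently,
$$\mathfrak a(w_k)-\int V_\le w_k^2\ge-(1+o(1))\frac{c_L}4b_k^2\lambda^2W_k\|w_k\|^2 .$$
Summing, and using $\|w\|_{\Omega^c}=o(1)$, we obtain
$$\frac{E_j}\tau\ge-\Gamma W_*+\Gamma\int_\Omega(W_*-W)w^2+\frac{c_L}4\sum_k(b^2-b_k^2)W_k\|w_k\|^2-o(1).$$

We have $\Gamma>0$ and $\max b_k\le b+o(1)$. Comparison with (E.2) proves both limits in (ii), because $\|f_j-w\|=o(1)$.

For $0<\varepsilon<b^2$, the comparison also shows that the sum of $\|w_k\|^2$ over $b_k^2\le b^2-\varepsilon$ tends to zero. Let $\Sigma_N$ be the union of the other squares. By (C.4), their expected number is at most $N^{\varepsilon/2+o(1)}$, and each has area $O(\omega^2/\tau)$. Markov's inequality gives the area bound with high probability; on the remaining event take $\Sigma_N$ empty. ∎

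### E.3 Proof of Corollary 3.2

Sufficiency is Theorem 3.1(i). If $\tau\not\to0$, pass to a subsequence with $\tau_0\in(0,\infty]$. The ground state of $-\Delta^D$ is simple and positive on $\Omega$. Suppose $f_1$ approaches it up to sign.

If $\tau_0<\infty$, it is also an eigenfunction of (3.3), and subtracting the two equations shows that $W$ is constant. If $\tau_0=\infty$, Theorem 3.1(ii) forces $W=W_*$ on $\Omega$. Both conclusions contradict the hypothesis. ∎

## Appendix F: Proof of Theorem 3.4

Here $\lambda=1$ and $\tau=1/(n\ell^5)$. We prove Proposition D.1 with $\mathfrak e(w)=\mathfrak a(w)-\tau\int_\Omega W_3w^2$. The argument of Appendix E.1 then applies.

*A moment bound.* Consider an RKHS whose kernel $H$ satisfies $H(x,x)\le\bar H$. Let $T=\sum_iT_i$ be the operator on it with quadratic form $\zeta(\varphi^2)$. The $T_i$ are independent, centered, and self-adjoint. Moreover,
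$$\mathbb ET^2\preceq\frac{\bar H}{n}\int H(x,\cdot)\otimes H(x,\cdot)\,dx .$$
Using $\operatorname{Tr}(T_1T_2T_1T_2)\le\operatorname{Tr}(T_1^2T_2^2)$, we obtain
$$\mathbb E\|T\|^4\le3\operatorname{Tr}(\mathbb ET^2)^2+N\,\mathbb E\operatorname{Tr}T_1^4\le C\big(n^{-2}\bar H^2\|H\|_{L^2(\mathbb T\times\mathbb T)}^2+n^{-3}\bar H^4\big). \tag{F.1}$$

For the squared norm $\|\varphi\|^2+\ell^4\|\nabla^2\varphi\|^2$, both $\bar H$ and $\|H\|_{L^2}^2$ are $O(\ell^{-3})$. Thus (F.1) is $O(\ell)$, and $\|T\|\le\ell^{1/5}$ with high probability. It follows that $\mathfrak c=\|u\|^2+o(1)\mathcal N$. Since $2/\eta\ge\omega$ for large $N$, (3.2) also gives
$$\mathcal E+\|u\|^2\ge(1-o(1))\mathcal N'-\ell^{-2}\zeta(u^2),\qquad\mathcal N'=\mathcal N+\omega\ell^{-2}\|v\|_\Omega^2. \tag{F.2}$$

*Two deterministic forms.* Let $\mathfrak q^-(u)$ be the minimum of $\mathcal N'$ over pairs with the given $u$. For $f$ with frequencies at most $L=\omega/\ell$, let $\mathfrak q^+(f)=\mathcal N'(f,f^\sharp)$. Take $\omega$ to grow so slowly that $q\le N$ on the ball of radius $C_F\omega$. By (B.2),
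$$\mathcal E(f,f^\sharp)+\|f\|^2=\mathfrak q^+(f)-\ell^{-2}\zeta(f^2)+O(N^{-\infty})\|f\|^2. \tag{F.3}$$

Both forms dominate $c\|\cdot\|_*^2$. Their reproducing kernels therefore satisfy $H(x,x)\le C/\ell$, and their $k$th eigenvalues in $L^2$ are at least $ck^{2/3}$. We claim that, for both forms,
$$\ell H(x,x)\to W_3(x)\qquad(x\in\Omega). \tag{F.4}$$

For the upper bound, take pairs with $\mathcal N'\le\ell$. The rescaled functions $f(x+\ell\,\cdot)$ and $g(F(x)+\ell\,\cdot)$ are bounded in $L^6$ on a period cell, and their first two derivatives are bounded in $L^2$. They are thus uniformly bounded, and a subsequence converges locally uniformly to $f_\infty,g_\infty\in L^6(\mathbb R^3)$. The last term of $\mathcal N'$ forces $f_\infty=g_\infty\circ DF(x)$.

Test the rescaled functions against $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R^3\setminus\{0\})$. The Cauchy–Schwarz inequality and convergence of Riemann sums give
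$$(2\pi)^{-3}\int(q-1)|\hat f_\infty|^2\le\liminf D(f)/\ell ,$$
and likewise for $g$. Hence
$$\frac1{(2\pi)^3}\int\frac{q(\xi)+q(DF(x)^{-\top}\xi)-2}2\,|\hat f_\infty(\xi)|^2\,d\xi\le1. \tag{F.5}$$
Fourier inversion gives $f_\infty(0)^2\le W_3(x)$, which is the upper bound in (F.4).

Conversely, let $f$ be the periodization of $\psi((\cdot-x)/\ell)$, with $\hat\psi\in C_c^\infty$. After rescaling, $f\circ F^{-1}$ converges in $L^2$ to $\psi\circ DF(x)^{-1}$. By (B.2), its frequencies are $O(1/\ell)$ up to a negligible error. Thus $\mathfrak q^+(f)/\ell$ tends to the left side of (F.5) with $\psi$ in place of $f_\infty$. The same pair is admissible for $\mathfrak q^-$. Optimizing over $\psi$ proves (F.4).

*Eliminating the high modes.* Let $\mathfrak q$ be either form. Split $\varphi=\varphi_0+\varphi'$ according to whether the eigenvalues of $\mathfrak q$ are at most a fixed $J\ge1$ or larger. The low space has bounded dimension, and its $L^2$-unit vectors are bounded in $H^1\subset L^4$. The kernel $H'$ of the high space satisfies $\|H'\|_{L^2}^2\le CJ^{-1/2}$. We treat the three blocks of $\ell^{-2}\zeta$ in turn.

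1. On the low space, (A.1) shows that each matrix entry has variance $O(\ell)$.
2. On the high space, (F.1) bounds the fourth moment of the norm relative to $\mathfrak q$ by $C(J^{-1/2}+\ell^3)$.
3. Let $Q\varphi_0$ represent the functional $\varphi'\mapsto\ell^{-2}\zeta(\varphi_0\varphi')$ on the high space. Then
$$\mathfrak q(Q\varphi_0)=\ell^{-4}\iint\varphi_0(x)H'(x,y)\varphi_0(y)\,\zeta(dx)\zeta(dy).$$
For $\|\varphi_0\|=1$, its mean is $\tau\int_\Omega W_3\varphi_0^2+o(1)$, by (F.4) and dominated convergence. Since $\int H'(x,y)^2dy\le H'(x,x)\le C/\ell$, its variance is $O(n^{-3}\ell^{-10}+n^{-2}\ell^{-9})=o(1)$. Polarization in a basis makes the convergence uniform on the low space.

Now let $J\to\infty$ sufficiently slowly. With high probability, for all $\varphi$,
$$\mathfrak q(\varphi)-\ell^{-2}\zeta(\varphi^2)=\mathfrak q(\varphi_0)-\tau\int_\Omega W_3\varphi_0^2+\mathfrak q(\varphi'-Q\varphi_0)+o(1)\mathfrak q(\varphi). \tag{F.6}$$
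Moreover, $\mathfrak q(Q\varphi_0)\le C\|\varphi_0\|^2$ and $\|\varphi'\|^2\le\mathfrak q(\varphi')/J$.

For part (a), use $\mathfrak q^-$. Equation (F.6) gives $\ell^{-2}\zeta(u^2)\le(\frac12+o(1))\mathfrak q^-(u)+C\|u\|^2$. Together with (F.2) and the estimate for $\mathfrak c$, this bounds $\mathcal N'$. Take $w=\overline{u_0}$, drop the nonnegative term in (F.6), and apply Lemma B.1(a) to the pair attaining $\mathfrak q^-(u_0)$.

For part (b), use $\mathfrak q^+$ and let $\varphi_0$ be the low part of $\bar w$. Lemma B.1(b) and (B.2) give $\mathfrak q^+(\varphi_0)\le\mathfrak q^+(\bar w)\le\mathfrak a(w)+\|w\|^2+o(1)$. The function $f=\varphi_0+Q\varphi_0$ satisfies $\|f-w\|=o(1)$, and (F.3) and (F.6) give the required bound for $(f,f^\sharp)$. ∎

## Appendix G: Model Selection and Reweighting

### G.1 Proof of Theorem 3.5

Suppose $\varphi\in\mathbb H$ vanishes on the grid. Its Fourier coefficients then sum to zero over each class modulo $2\pi\sqrt M\,\mathbb Z^2$. Each class has at most one frequency with $|\xi|<\pi\sqrt M$, so
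$$\|\varphi\|_\infty\le2\sum_{|\xi|\ge\pi\sqrt M}|\hat\varphi(\xi)|=O(N^{-\infty})\|\varphi\|_{\mathbb H}. \tag{G.1}$$

Orthogonal projection onto the dictionary therefore changes function values negligibly, and it does not increase RKHS norms. This preserves Proposition D.1(b). Part (a) holds for all pairs, so Theorem 3.1 follows for the sparse model. By (G.1), the trace term of $\mathcal L$ is $O(N^{-\infty})$.

Truncating the kernel at frequency $\ell^{-1}\log N$ shows that $\mathbf K_{XX}$ is within $O(N^{-\infty})$ of a matrix of rank $O(\ell^{-2}\log^2N)$. Since $\mathbf R_{XX}\preceq\mathbf K_{XX}\preceq CN\mathbf I$,
$$\sum_j\rho_j^2\le\operatorname{Tr}\big[\mathbf R_{XX}(\mathbf R_{XX}+\sigma^2\mathbf I)^{-1}\big]\le N^{2\alpha+o(1)},$$
and the determinant term is at most $N^{1-c+2\alpha+o(1)}$.

For the reverse bound, place $\asymp(\omega^2\ell)^{-2}$ disjoint smooth bumps of width $\omega^2\ell$ in a compact subset of $\Omega$. On their span, (B.1) gives $\|\bar\varphi-\varphi\|\le C\|\varphi\|/\omega$ and $\|\bar\varphi\|_*\le C\|\varphi\|/\ell$. Take the pairs of Lemma B.1(b) and project them onto the dictionary. By the first inequality in (D.3), they satisfy
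$$\mathfrak c=(1+o(1))\|\varphi\|^2,\qquad \mathfrak b-\mathfrak c\le C\eta\|\varphi\|^2 .$$
Since $\eta\to0$, at least $N^{2\alpha-o(1)}$ singular values exceed $1/2$. Hence $-\mathcal L=N^{1+2\alpha+o(1)}$ with high probability. ∎

### G.2 Proof of Theorem 3.6

Put $K_*=\sqrt N/\log N$ and $r=(\log N)^{3/4}/\sqrt N$. By a union bound over squares of side $\asymp r$, with high probability every point lies within $r$ of a sample.

Suppose no weights exist. By Farkas' lemma, there is a real trigonometric polynomial $\psi$ with frequencies at most $K_*$, with $\psi(x_i)\ge0$ for all $i$, and with $\int\psi<0$. Write $\psi$ as its own convolution with a Schwartz function at scale $1/K_*$. This gives
$$\int\psi_-\le\int\sup_{|y|\le r}|\psi(x+y)-\psi(x)|\,dx\le CrK_*\|\psi\|_{L^1}=o(1)\|\psi\|_{L^1}.$$
But $\int\psi<0$ implies $\int\psi_->\|\psi\|_{L^1}/2$, a contradiction.

For the weighted measure, (3.2) still holds, with $|\hat\zeta|\le1$ and $\hat\zeta(\xi)=0$ for $|\xi|\le K_*$. For each integer $k\ge2$, the Sobolev product estimate gives
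$$|\zeta(\varphi^2)|\le C_kK_*^{1-k}\|\varphi^2\|_{H^k}\le C_kK_*^{1-k}\|\varphi\|_{H^2}\|\varphi\|_{H^k}.$$

Take $\lambda=1$. For the Gaussian kernel, $\|u\|_{H^k}+\|v\|_{H^k}\le C_k\ell^{-k}\mathcal N^{1/2}$. Since $K_*\ell\ge N^c$ and $k$ is arbitrary,
$$|\zeta(u^2)|+|\zeta(v^2)|=O(N^{-\infty})\mathcal N .$$
Lemma B.1 now gives Proposition D.1 directly, with $\chi=0$ and $\mathfrak e=\mathfrak a$. The argument of Appendix E.1 completes the proof. ∎
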